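# Three-Class ROC Analysis: A Derivative-Free Proof of the Uniqueness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Gallas, and Frey proved that two likelihood ratio classifiers with continuous and differentiable three-class receiver operating characteristic (ROC) surfaces have the same surface in sensitivity space if and only if they have the same triplet of likelihood ratio distributions. Their proof computes the slopes of the surface. A shorter route, available from the theory of max-zonoids, inverts an expected-maximum transform and then changes measure. We give a proof that needs none of these steps. A point that maximizes a weighted sum of sensitivities on the common surface must come from a Bayes rule with those weights in both systems. Apart from ties, the coordinates of that point are values of the distribution functions to be compared. No smoothness is assumed, and the likelihood ratios may have atoms. Equal surfaces imply equal triplets however ties are broken. The converse holds when both surfaces are traced with the same family of rules.

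**Keywords:** Ideal observer; likelihood ratio; ROC analysis; three-class ROC analysis

## I. Introduction

A diagnostic test often has to separate three conditions, such as normal, benign, and malignant tissue. The performance of a decision rule is then given by six error fractions, and the ideal observer traces a hypersurface in a six-dimensional space [2]. A more manageable description results from the equal error utility (EEU) assumption, under which the two wrong decisions for a given true class are equally costly. Only the three sensitivities then matter, and they trace a 2-D ROC surface [3].

He, Gallas, and Frey [1] showed that this reduction loses no information. Their Theorem of Uniqueness says that the 2-D surface, assumed continuous and differentiable, determines the distributions of the likelihood ratios under all three classes. It therefore determines optimal performance for arbitrary utilities.

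The purpose of this paper is to simplify the proof of that theorem. We first review the existing arguments and then define the decision rules and the surface. Finally, we derive the theorem from the case of equality in the optimality of the Bayes rule. The proof uses only elementary properties of integrals and distribution functions.

## II. Background

Let $f_i$ be the likelihood function of Class $i$, and write $\Lambda_{ji}=f_j/f_i$. We know of two earlier routes from the surface to the distributions of $(\Lambda_{13},\Lambda_{23})$.

### A. Uniqueness From the Slopes of the Surface

The proof in [1] expresses the six partial derivatives of the sensitivities with respect to the decision thresholds as line integrals of densities. It combines them by implicit differentiation, using the identity that a likelihood ratio is its own likelihood ratio. The result is that the slopes at a point of the surface reveal the thresholds that produced it. The Class 3 sensitivity, as a function of the thresholds, is a cumulative distribution function (CDF), so the Class 3 distribution is determined. The same identity then gives the other two distributions.

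### B. Uniqueness From an Expected Maximum

The shortest earlier route we know rests on work in mathematical finance and extreme value theory. In ROC terms it has three steps.

1. By the optimality of the Bayes rule, the surface determines the Class 3 expectation $h(w)=E_3\max(w_1\Lambda_{13},w_2\Lambda_{23},w_3)$ for all positive weights $w$.
2. The function $h$ determines the Class 3 distribution. Molchanov and Schmutz [4, Theorem 3.1] prove this, in the language of lift max-zonoids, by reducing it to the fact that call prices determine a univariate distribution. Falk and Stupfler [5, Lemma 1.1] write the expectation as a tail integral, substitute, and take a right derivative.
3. A change of measure gives the Class 1 and Class 2 distributions.

This route already dispenses with smoothness. The link between such expected maxima, probabilities of correct decision, and equivalence of statistical experiments is made explicit in [6, Section 6]. For two classes, a uniqueness statement that allows atoms appears in [7, Proposition 1].

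### C. Sources of the Present Argument

Our proof keeps the inequality behind Step 1 and omits Steps 2 and 3. That inequality and its case of equality are classical [8], [9]. Reading a sensitivity as a CDF is also an existing idea. It is used for Class 3 in [1, eq. (16)], and for every class of a Gaussian model in [6, eq. (3.4)]. Our contribution is to show that these two facts suffice when both are applied at one point shared by the two surfaces.

The argument is dual to that of Section II-B, since the maximizers of a linear function on a compact convex set are the subgradients of its support function [10, Section 23]. Working with the maximizer itself removes the need to differentiate or invert that function.

## III. Decision Variables, Decision Rules, and the ROC Surface

### A. The Triplet of Likelihood Ratio Distributions

A *system* consists of probability distributions $P_1,P_2,P_3$ on a data space, with densities $f_1,f_2,f_3$ relative to a measure $\mu$. The data may be continuous, discrete, or mixed, and different systems may have different data spaces. The decision variables of [1] are

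$$\Lambda=(\Lambda_{13},\Lambda_{23}).$$

We take $f_3>0$ so that they are defined and finite; Section IV-C explains how to drop this condition. The *triplet* of the system consists of the distributions of $\Lambda$ under $P_1$, $P_2$, and $P_3$.

### B. Decision Rules

A *rule* is a triple $\phi=(\phi_1,\phi_2,\phi_3)$ of nonnegative measurable functions of the data with sum one, where $\phi_i$ is the probability of deciding Class $i$. Its *operating point* $T(\phi)$ is the vector of sensitivities

$$T_i(\phi)=\int\phi_i f_i\,d\mu,\qquad i=1,2,3.$$

Given positive weights $w=(w_1,w_2,w_3)$, we call $\phi$ a *$w$-rule* if, almost everywhere, it gives positive probability only to classes for which $w_if_i$ is largest. These are the Bayes rules under EEU. The decision structure of [1] centered at $(\lambda_{13},\lambda_{23})$ in the log likelihood ratio plane is the $w$-rule with $w=(e^{-\lambda_{13}},e^{-\lambda_{23}},1)$.

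### C. The ROC Surface

Choose a family of rules, given as functions of $\Lambda$, that contains at least one $w$-rule for every positive $w$. The *ROC surface* $S$ traced by this family is the set of its operating points.

Moving the decision structure over the plane, as in [1], gives such a family. The definition also allows any treatment of ties, including randomization. It further allows the rules that never choose one of the classes, which give the boundary curves of the surface.

## IV. Theory

We will establish the following claim.

**Claim.** *Two systems with the same ROC surface have the same triplet.*

We first record the property of Bayes rules that the proof needs.

### A. A Property of Bayes Rules

**Property.** *For positive $w$, the function $x\mapsto w\cdot x$ attains a maximum on $S$. Every rule whose operating point attains this maximum is a $w$-rule.*

*Proof.* An average is at most the largest of its terms, so every rule satisfies

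$$w\cdot T(\phi)=\int\sum_i\phi_i\,w_if_i\,d\mu\;\le\;\int\max_i w_if_i\,d\mu<\infty. \tag{1}$$

Equality holds exactly when the two integrands agree almost everywhere, that is, when $\phi$ is a $w$-rule. Since $S$ contains the operating point of a $w$-rule, the bound is attained on $S$. ∎

### B. The Surface Determines the Triplet

Let two systems have the same surface $S$, and use primes for the second. Fix a class $i$, and let $R=(\Lambda_{ji})_{j\ne i}$ be the pair of likelihood ratios with denominator $f_i$. This pair is defined and finite $P_i$-almost surely. Inequalities between pairs are required to hold in each coordinate.

Take positive thresholds $t=(t_j)_{j\neq i}$, and set $w_i=1$ and $w_j=1/t_j$ for $j\ne i$. Let $x$ maximize $w\cdot x$ on $S$. By the Property, $x$ is the operating point of a $w$-rule *in each system*. Almost surely under Class $i$, a $w$-rule must decide Class $i$ when $R<t$, and can do so only when $R\le t$. Applying the first fact in the first system and the second fact in the second gives

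$$P_i(R<t)\;\le\;x_i\;\le\;P_i'(R'\le t). \tag{2}$$

For any $s\ge0$, put $t_j=s_j+1/n$ and let $n\to\infty$. The events in (2) decrease to $\{R\le s\}$ and $\{R'\le s\}$, so

$$P_i(R\le s)\le P_i'(R'\le s).$$

Exchanging the systems gives the reverse inequality. Thus the nonnegative pairs $R$ under $P_i$ and $R'$ under $P_i'$ have the same CDF, and hence the same distribution.

Finally, $\Lambda$ is a fixed function of $R$, because $\Lambda_{j3}=\Lambda_{ji}/\Lambda_{3i}$ with $\Lambda_{ii}=1$. So $\Lambda$ and $\Lambda'$ have the same Class $i$ distribution. Since $i$ was arbitrary, the Claim follows. ∎

### C. The Uniqueness Theorem and Its Binary Counterpart

**Theorem of Uniqueness.** *Consider two three-class systems with finite likelihood ratios $\Lambda_{13},\Lambda_{23}$, whose ROC surfaces are traced by the same family of rules as in Section III-C. The surfaces are equal if and only if the triplets of likelihood ratio distributions are equal. Equal surfaces imply equal triplets even if the two families differ.*

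*Proof.* Section IV-B shows that equal surfaces imply equal triplets, and it does not compare the families. Conversely, for a rule given as a function of $\Lambda$, the sensitivity $T_i$ is the Class $i$ expectation of a function of $\Lambda$. Equal triplets therefore give equal operating points for every rule in the common family. ∎

The theorem of [1] is the case in which the surfaces are continuous and differentiable.

No step depends on the number of classes. The same proof applies to any finite number $N\ge2$, with $\Lambda=(\Lambda_{1N},\dots,\Lambda_{N-1,N})$. Taking $N=2$ gives the corollary stated in [1], again without smoothness.

**Corollary.** *Consider two binary systems with finite likelihood ratios, whose ROC curves are traced by thresholding the likelihood ratio with the same treatment of ties. The curves are equal if and only if the pairs of likelihood ratio distributions are equal.*

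Two variations of the definitions are covered by the same argument.

1. *Vanishing likelihoods.* The condition $f_3>0$ entered Section IV-B only in its last paragraph. Without it, replace $\Lambda$ throughout by the normalized likelihood vector $q=(f_1,f_2,f_3)/(f_1+f_2+f_3)$. Since $q_j=\Lambda_{ji}/\sum_k\Lambda_{ki}$ holds $P_i$-almost surely, $q$ is again a fixed function of $R$, and the theorem holds for the distributions of $q$.
2. *Limit points.* One may prefer to define the surface as the closure of $S$. The operating points of all randomized rules form a compact set [11, Proposition 2.8], so each point of the closure is still the operating point of a rule. Sections IV-A and IV-B then apply unchanged, and the converse passes to closures.

## V. Conclusion

We have proved the uniqueness theorem of He, Gallas, and Frey from two inequalities. The case of equality in (1) forces both systems to use the same weights at a maximizing point of their common surface. Inequality (2) then compares their distribution functions at that point. The proof requires no derivative, transform inversion, or change of measure, and it treats all classes alike.

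As in [1], the result concerns the exact surface of the likelihood ratio classifier. It does not address surfaces estimated from observer data, or the ranking of systems whose surfaces differ.
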